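\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Algorithmic threshold of the generalized minimum dominating set
problem with many weak edges}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized dominating set, every outside vertex must receive a total
edge weight of at least $\theta$ from the set. We study this problem on
Erd\H{o}s--R\'enyi graphs with $N$ vertices, mean degree $c$ and independent
edge weights in $[0,1]$, for thresholds $(\ln c)^4\le\theta=o(c)$, with
$N\to\infty$ before $c\to\infty$. Let $\varphi(\rho)$ be the fraction of
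vertices left unsatisfied by a random set of density $\rho$. We prove that
dominating sets of density $\rho$ appear at
$\varphi(\rho)\sim\rho\ln(1/\rho)$, while local algorithms start to find them
at $\varphi(\rho)\sim a_*\rho$. The constant $a_*$ depends neither on the weight
distribution nor on $\theta$. It is the value of a stochastic control problem
and obeys a formula of Parisi type. A linear-time decimation algorithm reaches
this threshold. No algorithm passes it if the insertion of a random edge
changes its output by $o(\sqrt N)$ vertices in root mean square. Neither does
belief-propagation-guided decimation with a fixed number of synchronous sweeps
per round and a fixed decimation fraction.
\end{abstract}

\section{Introduction}

A dominating set of a graph contains every vertex or one of its neighbors.
Finding a minimum dominating set (MDS) is hard in the worst case, and spin glass
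theory has been used to estimate its size and to design heuristics on random
graphs \cite{ZHZ}. Motivated by text summarization \cite{SL}, Xu and Zhou
\cite{XZ} introduced a weighted version, in which a vertex outside the set must
collect weight at least $\theta$ from the set. They estimated the minimum
density by a replica-symmetric calculation and observed that
belief-propagation-guided decimation (BPD) comes close to the estimate. This
raises two questions. Does message passing reach the minimum? If not, where
exactly does it stop?

In the present work we answer both questions when each vertex needs many edges
to be satisfied. This regime has no counterpart in the conventional MDS
problem. The weight received by a vertex performs a diffusion as the set grows,
and an algorithm can steer this diffusion through its choice of vertices. We
show that the steering is limited by a quadratic budget that holds at each
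moment, and that this is the only limitation on local algorithms. The result is
a sharp algorithmic threshold, strictly above the minimum density.

For the conventional problem, the domination number of random graphs was
studied in \cite{GLS}, and greedy algorithms for random hitting set were
analyzed up to constant factors in \cite{ADG}. Gaps between local algorithms
and the optimum were proved for independent sets in \cite{GS,RV}. Our regime is
closer to a perceptron with a very negative margin. For the dense binary
perceptron, \cite{LSZ} gives algorithms and overlap-gap barriers that match up
to logarithmic factors. Stochastic control describes message passing for spin
glasses \cite{AMS} and for dense Gaussian projection problems \cite{MZ}, and
Huang, Sellke and Sun have announced a matching hardness theory for dense
perceptrons. Here the matrix is sparse, it may be symmetric, and the solutions
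have vanishing density.

Several ideas are borrowed. Branching into many conditionally independent runs
comes from Huang and Sellke \cite{HS}, and Lemma~\ref{lem:decouple} is an
entropy inequality in the tradition of \cite{BS,CHV}. Fresh batches of
candidates appear in \cite{ADG}, and repair in shrinking stages in \cite{KR}.
Combining a weak second moment bound with concentration is due to Frieze
\cite{Frieze}.

We state the results in Sec.~\ref{sec:model} and set up the control problem in
Sec.~\ref{sec:mf}. The algorithm is given in Sec.~\ref{sec:alg}, the minimum
density is found in Sec.~\ref{sec:opt}, and the barrier is proved in
Sec.~\ref{sec:hard}. We apply it to BPD in Sec.~\ref{sec:bpd} and close with
open problems in Sec.~\ref{sec:out}.

\section{Constraints and main results}
\label{sec:model}

The graph $G$ has $N$ vertices, and each pair is an edge independently with
probability $c/N$. An edge carries weights $(w_{i,j},w_{j,i})\in[0,1]^2$, drawn
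independently of other edges from a fixed exchangeable law. Symmetric weights
and directed graphs are both included. Non-edges have weight zero. Let $w$ have
the marginal law of an edge weight, and put $m_1=\E w>0$ and $m_2=\E w^2$. The
vertices of a set $\Gamma$ are called occupied. A vertex $j\notin\Gamma$ is
unsatisfied if $\sum_{i\in\Gamma}w_{i,j}<\theta$, and $\Gamma$ is dominating if
no vertex is unsatisfied.

Put $\rho_0=\theta/(cm_1)$ and $L=\ln(1/\rho_0)$. Throughout, we assume
\begin{equation}\label{eq:regime}
c\to\infty,\qquad \theta/c\to0,\qquad \theta\ge L^4 .
\end{equation}
The last condition holds if $\theta\ge(\ln c)^4$. The limit $N\to\infty$ is
taken first. The phrase ``with high probability'' (w.h.p.) and the symbols
$o(N)$, $o_N(1)$ refer to that limit. Other asymptotic notation refers to
\eqref{eq:regime}. We ignore rounding to integers.

A random set of density $\rho$ exceeds the threshold on average by
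$\kappa(\rho)=(\rho cm_1-\theta)/\sqrt{\rho cm_2}$ standard deviations. With
$\bar\Phi$ the standard Gaussian tail, define $\rho(a)$ for $a>0$ as the unique
solution of
\[
\bar\Phi(\kappa(\rho))=a\rho .
\]
By Lemma~\ref{lem:tail}, the left side is asymptotic to the unsatisfied
fraction $\varphi(\rho)$ in the range we use. The function $\rho(a)$ is
decreasing. Uniformly for $a$ between a positive constant and $2L$,
\begin{equation}\label{eq:rhoa}
\frac{\rho(a)}{\rho_0}=1+\sqrt{\frac{m_2}{m_1\theta}}
\left(\sqrt{2L}-\frac{\ln(4\pi La^2)+o(1)}{\sqrt{8L}}\right).
\end{equation}

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:regime} and fix $0<\epsilon<1$. For large $c$, w.h.p.\ the
density of a minimum dominating set lies between $\rho((1+\epsilon)L)$ and
$\rho((1-\epsilon)L)$.
\end{theorem}

The algorithmic threshold is defined by a control problem. Let $W$ be a
standard Brownian motion. A \emph{control} on $[0,T]$ is a non-negative
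progressively measurable process $b_u$, which may depend on the starting point
$z$, on the past of $W$, and on an independent uniform variable. Put
\[
Z_T=z+W_T+\int_0^Tb_u\,du,\qquad
\langle f\rangle=\int_{\mathbb R}\E[f]\,e^{z-T/2}\,dz .
\]
Call $a>0$ \emph{feasible} if for every $\epsilon>0$ there are $T$ and a control
with
\begin{equation}\label{eq:control}
a\langle b_u^2\rangle\le1\ \text{ for all }u\le T,\qquad
\langle (Z_T)_-^2\rangle\le\epsilon .
\end{equation}
Here $x_\pm=\max(\pm x,0)$. Let $a_*$ be the supremum of the feasible values.
It is an absolute constant, and we will show that $0<a_*<\infty$.

An algorithm $\mathcal A$ maps $G$ and an independent seed to a vertex set. It
is \emph{local} with radius $r$ if the decision at each vertex depends only on
its weighted $r$-neighborhood, decorated with independent labels. Let $G^e$ be
$G$ with the pair $e$ resampled. We call $\mathcal A$ \emph{stable} if, with the
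same seed in both runs,
\begin{equation}\label{eq:stable}
\sum_e\E\,|\mathcal A(G)\,\triangle\,\mathcal A(G^e)|^2=o(N^2).
\end{equation}
Resampling changes a pair with probability at most $2c/N$, and the size of a
ball of radius $r$ has second moment $O(c^{2r})$. So local algorithms of radius
up to $\ln N/(3\ln c)$ are stable. There is no restriction on running time.

\begin{theorem}\label{thm:alg}
Assume \eqref{eq:regime} and fix $a>0$. The following hold for large $c$.
\begin{enumerate}
\item[(a)] If $a<a_*$, a local algorithm, with radius independent of $N$ and
linear expected running time, w.h.p.\ returns a dominating set of size at most
$\rho(a)N$.
\item[(b)] If $a>a_*$, every stable algorithm that leaves $o(N)$ vertices
unsatisfied in expectation w.h.p.\ returns more than $\rho(a)N$ vertices.
\end{enumerate}
\end{theorem}

Thus the parameter $a$ ranges up to $L$ for existence, and only up to $a_*$ for
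stable algorithms. By \eqref{eq:rhoa}, the two densities differ by
$\rho_0\sqrt{m_2/(2m_1\theta L)}\,[\ln(L/a_*)+o(1)]$.

\section{Mean field description}
\label{sec:mf}

\subsection{Rescaled fields}

Let $\rho=\rho(a)$, with $a$ in the range of \eqref{eq:rhoa}. Put
\[
t=\kappa(\rho)^2,\qquad \gamma=\frac{\kappa(\rho)}{\sqrt{\rho cm_2}},\qquad
\nu=\frac{\rho N}{t}.
\]
Then $t=2L+O(\ln L)$ and $\gamma\asymp\sqrt{L/\theta}=O(L^{-3/2})$. A set of
$u\nu$ vertices is said to have \emph{duration} $u$. For a set $A$ define
\[
h_j(A)=\gamma\sum_{i\in A}\Big(w_{i,j}-\frac{cm_1}{N}\Big),\qquad
z_j(A)=t+h_j(A).
\]
If $A$ has duration $t$, then $z_j(A)=\gamma(\sum_{i\in A}w_{i,j}-\theta)$, so
the constraint at $j$ reads $z_j\ge0$.

For a fixed set of duration $u$, the field $h_j$ converges in law as
$N\to\infty$ to $\xi_u$, the centered compound Poisson process with rate
$\rho c/t$ and jumps $\gamma w$. It has variance $u$, and
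\begin{equation}\label{eq:mgf}
\ln\E e^{x\xi_u}=\tfrac12x^2u\,(1+O(|x|\gamma))\qquad(|x|\gamma\le1).
\end{equation}
Put $\phi_\sigma(z)=\Pp(z+\xi_\sigma<0)$.

\begin{lemma}\label{lem:tail}
Let $0\le\sigma\le t/2$ and $Z=t+\xi_{t-\sigma}$. For an absolute constant $C$
and large $c$:
\begin{enumerate}
\item[(i)] $\Pp(y\le Z\le y+1)\le Ca\rho\,e^{y-\sigma/2}$ for all $y$;
\item[(ii)] $\Pp(Z\in I)=a\rho\,(\int_Ie^{z-\sigma/2}dz+o(1))$ for bounded
$\sigma$ and bounded intervals $I$;
\item[(iii)] $\E\,\phi_\sigma(Z)^2\le Ca\rho\,e^{-\sigma/8}$. Likewise
$\int\Pp(z+W_\sigma<0)^2e^{z-\sigma/2}dz\le Ce^{-\sigma/8}$ for all
$\sigma\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Tilt the law by $e^{-\xi_{t-\sigma}}$. Since $\gamma t\to0$, \eqref{eq:mgf}
gives $\Pp(Z\in I)=(1+o(1))e^{-(t+\sigma)/2}\,\tilde\E[e^Z;Z\in I]$. Under the
tilt, $Z$ has mean $\sigma+o(1)$ and variance $(1+o(1))(t-\sigma)$. By the
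Berry--Esseen theorem, its distribution function is within $O(\gamma/\sqrt t)$
of the Gaussian one. As $a\rho\sim e^{-t/2}/\sqrt{2\pi t}$, this gives (i) and
(ii). Chernoff's bound with exponent $3/4$ gives
$\phi_\sigma(z)^2\le4\min(1,e^{-\frac32(z-3\sigma/8)})$, and the same holds for
$W$. Integration yields (iii).
\end{proof}

\subsection{Entropy bounds}

We write $H$ for Shannon entropy and $H_2$ for the binary entropy function.
Suppose $\E e^{\Xi_\omega}\le1$ for each fixed $\omega$ in a finite set. Then
for a random $\omega$, with arbitrary dependence on the other variables,
\begin{equation}\label{eq:ent}
\E\,\Xi_\omega\le H(\omega).
\end{equation}
Indeed, if $\pi$ is the law of $\omega$, Jensen's inequality gives
$\E\ln(\pi(\omega)e^{\Xi_\omega})\le\ln\E\sum_x\pi(x)e^{\Xi_x}\le0$.

Finner's inequality \cite{Finner} implies the following. If each of a family of
independent variables enters at most two of the functions $\Xi_j$, then
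\begin{equation}\label{eq:finner}
\E\exp\Big(\tfrac12\sum_j\Xi_j\Big)\le\prod_j\big(\E e^{\Xi_j}\big)^{1/2}.
\end{equation}
This applies when $\Xi_j$ depends only on the pairs containing $j$. If
$f_j(A)\in[0,1]$ is such a function for each fixed set $A$, the last two
displays give, for a random set $A$,
\begin{equation}\label{eq:crude}
\E\sum_jf_j(A)\le2H(A)+2\max_{A'}\sum_j\E f_j(A'),
\end{equation}
where $A'$ ranges over the possible values of $A$.

Finally, for random sets $A\subset P$ and $0<\pi\le1/2$, comparison with the
product Bernoulli$(\pi)$ law gives
\begin{equation}\label{eq:code}
H(A\mid P)\le\E|A|\ln(1/\pi)+2\pi\,\E|P| .
\end{equation}
Taking $\pi=\rho/L^2$, we see that a set of mean duration $\delta$ has
\begin{equation}\label{eq:code2}
H(A)\le\big[(\tfrac12+o(1))\,\delta+2L^{-2}\big]\rho N .
\end{equation}

\subsection{A formula of Parisi type}

Let $F:\mathbb R\to[0,1]$ be Lipschitz and non-increasing, with $F=0$ on
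$[0,\infty)$. Let $\lambda$ be a positive integrable function on $[0,\infty)$
that is piecewise constant, with finitely many pieces in each bounded interval.
Solve
\[
\partial_\sigma V_\sigma=\tfrac12V_\sigma''-\frac{(V_\sigma')^2}{2\lambda(\sigma)},
\qquad V_0=F .
\]
On an interval where $\lambda$ is constant, the solution is
\begin{equation}\label{eq:hopf}
V_{\sigma+\delta}(z)=-\lambda\ln\E\exp\big(-V_\sigma(z+W_\delta)/\lambda\big).
\end{equation}
Define $V^c_\sigma$ by the same recursion with $\xi$ in place of $W$. Both
functions take values in $[0,1]$ and are Lipschitz and non-increasing in $z$.
Put
\[
U(\sigma)=\int V_\sigma(z)e^{z-\sigma/2}dz,\qquad
U_c(\sigma)=\frac1{a\rho}\,\E V^c_\sigma(t+y+\xi_{t-\sigma}),
\]
where $y=y(c)\ge0$ is a shift tending to zero. For $X\ge0$ we have
\[
\E X-\E X^2/(2\lambda)\le-\lambda\ln\E e^{-X/\lambda}\le\E X .
\]
Hence $V^c_\sigma\le\phi_\sigma$, and $U$ and $U_c$ are non-increasing. If
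$\lambda$ is constant on $[k,k+1)$, Lemma~\ref{lem:tail}(iii) gives
\begin{equation}\label{eq:early}
U(k)-U(k+1)\le Ce^{-k/8}/\lambda,\qquad
U_c(k)-U_c(k+1)\le Ce^{-k/8}/\lambda ,
\end{equation}
the latter for $k\le t/2$. Also $U_c(T)\to U(T)$ for fixed $T$, by the central
limit theorem and Lemma~\ref{lem:tail}(i),(ii).

\begin{proposition}\label{prop:dual}
We have
\[
a_*=\inf_{F,\lambda}\ \frac{\int_0^\infty\lambda(\sigma)\,d\sigma}{2\,U(\infty)}<\infty .
\]
Moreover, for $a>a_*$ there are $F$, $\lambda$, an integer $T\ge1$ and
$\epsilon_1>0$ such that $\lambda=k^{-2}$ on $[k,k+1)$ for all $k\ge T$, the
pieces of $\lambda$ have length at most one, and
\begin{equation}\label{eq:cert}
U(T)-C\sum_{k\ge T}k^2e^{-k/8}\ \ge\ \epsilon_1+\frac1{2a}\int_0^\infty\lambda .
\end{equation}
\end{proposition}

\begin{proof}
It\^o's formula applied to $V_{T-u}$ gives, for every control,
\begin{equation}\label{eq:verify}
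\langle F(Z_T)\rangle+\frac12\int_0^T\lambda(T-u)\langle b_u^2\rangle\,du\ \ge\ U(T),
\end{equation}
with equality for the feedback control $b=-V'/\lambda\ge0$. Since $b\ge0$, we
always have $\langle f(Z_T)\rangle\le\int f(z)e^zdz$ for non-negative
non-increasing $f$. In particular $\langle\one_{Z_T<0}\rangle\le1$, so
$\langle F(Z_T)\rangle$ is small when $\langle(Z_T)_-^2\rangle$ is. Thus every
feasible $a$ satisfies $2aU(\infty)\le\int\lambda$. By \eqref{eq:early},
$U(\infty)>0$ if $F\ne0$ and $\lambda$ is a large multiple of $(k+1)^{-2}$ on
each $[k,k+1)$. So $a_*<\infty$.

Now let $a>a_*$. Then $\langle(Z_T)_-^2\rangle$ is bounded away from zero over
all $T$ and all controls obeying the budget in \eqref{eq:control}. The
contribution of $Z_T<-z_0$ is at most $\int_{-\infty}^{-z_0}z^2e^zdz$. So for
large $z_0$, the function $F=\min(1,z_-^2/z_0^2)$ satisfies
$\langle F(Z_T)\rangle\ge4\epsilon_1$ for all these controls, for some
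$\epsilon_1>0$. Choose $T$ with
\[
\sum_{k\ge T}\big(Ck^2e^{-k/8}+k^{-2}/(2a)\big)\le\epsilon_1 .
\]

Cut $[0,T]$ into blocks of length $\delta\le1$. Suppose a control obeys the
budget only on average over each block. Replace it on each block by its time
average over the preceding block, and by zero on the first. The new control
obeys the budget at all times, and its endpoint $\tilde Z_T$ satisfies
$\langle(Z_T-\tilde Z_T)^2\rangle\le\delta^2/a$. Hence
\[
\langle F(Z_T)\rangle\ge4\epsilon_1-\mathrm{Lip}(F)\,\delta/\sqrt a\ge3\epsilon_1
\]
for small $\delta$.

Controls can be mixed using the uniform variable. So the infimum of
$\langle F(Z_T)\rangle$ is a convex non-increasing function of the finitely many
block budgets. A subgradient gives a non-negative step function $\lambda$ such
that the left side of \eqref{eq:verify} is at least
$3\epsilon_1+\frac1{2a}\int_0^T\lambda$ for all controls of finite cost. Add a
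small constant to make $\lambda$ positive, losing at most $\epsilon_1$. The
equality case of \eqref{eq:verify} now gives
$U(T)\ge2\epsilon_1+\frac1{2a}\int_0^T\lambda$. Extending $\lambda$ as stated
gives \eqref{eq:cert}. By \eqref{eq:early}, it follows that
$2aU(\infty)>\int\lambda$, which completes the formula.
\end{proof}

\section{A decimation algorithm}
\label{sec:alg}

The algorithm enlarges an occupied set $\Gamma$ in rounds of prescribed
durations. In this section $z_j$ denotes $z_j(\Gamma)$, centered using the
prescribed size of $\Gamma$. The actual size differs from it by $o(N)$.

\subsection{One round}

We maintain a set of \emph{eligible} unoccupied vertices, none of whose pairs
with other unoccupied vertices has been examined. A round of duration $\delta$
has three steps.
\begin{enumerate}
\item Each unoccupied $j$ announces a drift $b_j\ge0$. It is \emph{active} if
$b_j>0$. Active vertices cease to be eligible.
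\item Each eligible vertex becomes a \emph{candidate} with probability
$\delta/L$, and then ceases to be eligible.
\item A candidate $i$ computes $Y_i=\gamma\sum_jb_jw_{i,j}$ and is occupied with
probability $g(Y_i-y_0)$, where $g(x)=1/(1+e^{-x})$. The pairs at newly occupied
vertices are then examined.
\end{enumerate}
Each pair examined in a round joins a candidate to an active vertex, or has an
occupied endpoint. So the defining property of eligible vertices is preserved.

\begin{lemma}\label{lem:round}
Suppose that at least $N/(2L^3)$ vertices are eligible after step 1, that
$\gamma\max_jb_j=o(1)$, and that $\sum_jb_j^2\le\beta\rho N$ for a constant
$\beta<1$. Then $y_0$ can be chosen so that $\delta\nu+o(N)$ vertices are
occupied in the round. Given the past, the increments of $z_j$ are
asymptotically pairwise independent as $N\to\infty$. In this limit the increment
$\Delta z_j$ is a shifted compound Poisson variable with jumps at most $\gamma$,
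mean $(1+o(1))\delta b_j$ and variance $(1+o(1))\delta$. For $x>0$ with
$x\gamma=o(1)$,
\begin{equation}\label{eq:roundmgf}
\E e^{-x\Delta z_j}\le\exp\big(\tfrac12x^2\delta-\tfrac12x\delta b_j\big).
\end{equation}
\end{lemma}

\begin{proof}
Given the past and the candidates, the scores $Y_i$ are independent with a
common law $Y$. Choose $y_0$ so that $\E g(Y-y_0)=\pi$, where $\pi$ is
$\delta\nu$ divided by the number of candidates. Then $\pi\le\rho L^4$.

The function $\Lambda(x)=\ln\E e^{xY}$ satisfies
$\Lambda''\le(1+o(1))c\gamma^2m_2\beta\rho=(2+o(1))\beta L$ on $[0,2]$. Fix
$\epsilon\in(0,1)$ with $(1+\epsilon)\beta<1$. If $\mu=\E e^{Y-y}$, then
\[
\E e^{(1+\epsilon)(Y-y)}\le\mu\,\big(\mu\,e^{(1+\epsilon+o(1))\beta L}\big)^{\epsilon},
\]
which is $o(\mu)$ whenever $\mu\le6\pi$. We also have
$e^x-e^{(1+\epsilon)x}\le g(x)\le e^x$ and $g(x)^2\le e^{(1+\epsilon)x}$. It
follows first that $\E e^{Y-y_0}\le2\pi$, and then that $\E g^2=o(\E g)$ at the
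argument $Y-y_0+y$ for $0\le y\le1$. Since $g'=g-g^2$, the ratio
$R(y)=\E g(Y-y_0+y)/\pi$ has logarithmic derivative $1-o(1)$ there. So
$R(y)=1+(1+o(1))y$ for $0\le y\le\gamma\max_jb_j$.

A given candidate has an edge to $j$ with weight in $dw$, and is occupied, with
probability $(1+o_N(1))(c/N)\,\pi R(\gamma b_jw)\,\Pp(dw)$. The weights received
by $j$ therefore converge to a Poisson process of intensity
$(\delta\rho c/t)R(\gamma b_jw)\,\Pp(dw)$. Two given vertices share a candidate
neighbor with probability $O(1/N)$, which gives pairwise independence. The mean
and variance follow from $\rho c\gamma^2m_2/t=1$. Finally,
\[
\ln\E e^{-x\Delta z_j}=\frac{\delta\rho c}{t}\,
\E\big[(e^{-x\gamma w}-1+x\gamma w)-(R(\gamma b_jw)-1)(1-e^{-x\gamma w})\big]
\]
gives \eqref{eq:roundmgf}.
\end{proof}

\subsection{Repairing a nearly dominating set}

By \eqref{eq:rhoa}, decreasing $a$ by a constant factor increases $\rho(a)$ by a
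relative amount of order $\gamma/L$. Since $\gamma^{1.8}=o(\gamma/L)$, we can
afford $\gamma^{1.8}\rho N$ extra vertices. The next lemma reduces the number of
unsatisfied vertices to this level.

Fix $\ell>0$. Let $\delta_1\ge(\ln L)^{-3}$ be at most a small constant
depending on $\ell$. Put $\delta_r=2^{1-r}\delta_1$. Let $r_*$ be the first $r$
with $\delta_r^{-1/4}\ge2\ln(1/\gamma)$, and put
$\delta_*=\sum_{r\le r_*}\delta_r$.

\begin{lemma}\label{lem:repair}
Suppose that $\Gamma$ has duration $t-\delta_*$, that at least $N/L^3$ vertices
are eligible, and that
\begin{equation}\label{eq:input}
\frac1{\rho N}\sum_{j\notin\Gamma}\Big[(\ell-z_j)_+^2
+e^{-\ell/(8\sqrt{\delta_1})}\min(1,e^{-2z_j})\Big]\le\frac{\delta_1^2}{C_\ell}
\end{equation}
for a suitable constant $C_\ell$. Then $r_*$ rounds, followed by occupying all
unsatisfied vertices, w.h.p.\ give a dominating set of size at most
$(1+\gamma^{1.8})\rho N$.
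\end{lemma}

\begin{proof}
Put $\ell_1=\ell/2$ and $\ell_{r+1}=\ell_r-\delta_r^{1/4}$. These levels are
positive if $\delta_1$ is small. At the start of round $r$ let
$v_j=\ell_r-z_j$, and define
\[
f_r(v)=v_+^2+\min\big(1,e^{v/\sqrt{\delta_r}}\big),\qquad
q_r=\frac1{\rho N}\sum_jf_r(v_j).
\]
The sum is over unoccupied vertices not yet discarded. Treating the cases
$z_j\le3\ell/4$ and $z_j>3\ell/4$ separately, we see that \eqref{eq:input}
implies $q_1\le\delta_1^2/8$.

In round $r$, discard the vertices with $v_j>\gamma^{-0.9}$. They announce zero
drift from then on. The others announce $b_j=2(v_j)_+/\delta_r$. Suppose
$q_r\le\delta_r^2/8$. Then $\sum b_j^2\le\rho N/2$. Also $\gamma b_j=o(1)$,
because $1/\delta_r=O(\ln^4(1/\gamma))$. At most $q_r\rho N$ vertices are
active, so enough vertices remain eligible and Lemma~\ref{lem:round} applies.

Take $x=\delta_r^{-1/2}$ in \eqref{eq:roundmgf}. The next value $v_j'$ satisfies
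\[
\E e^{xv_j'}\le\min(1,e^{xv_j})\exp\big(\tfrac12-\delta_r^{-1/4}\big).
\]
Since $f_{r+1}(v)\le2e^{xv}$, the law of large numbers gives, w.h.p.,
\begin{equation}\label{eq:contract}
q_{r+1}\le2e^{1/2}\exp(-\delta_r^{-1/4})\,q_r+o_N(1).
\end{equation}
Hence $q_r\le\delta_r^2/8$ for all $r\le r_*$, and $q_{r_*+1}\le\gamma^2/2$.
The final duration is $t$. An unsatisfied vertex then either contributes at
least one to the sum defining $q_{r_*+1}$, or has been discarded. At most
$\gamma^{1.8}\rho N\sum_rq_r$ vertices are discarded, and the claim follows.
\end{proof}

The same drifts can be used in the Brownian problem, with
$q_r=\langle f_r\rangle$ and no discarding. There \eqref{eq:contract} holds
without an error term, so $q_r\le4^{1-r}q_1$. The initial value is at most
$\int f_1(\ell_1-z)e^zdz<\infty$. Thus $\langle b_u^2\rangle\le4q_1/\delta_1^2$
at all times, while $\langle (Z_T)_-^2\rangle\le q_{r+1}\to0$ if we stop after
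$r$ rounds. This proves $a_*>0$.

\subsection{Proof of Theorem \ref{thm:alg}(a)}

It suffices to reach size $(1+\gamma^{1.8})\rho(a)N$ for each $a<a_*$. Choose
$\ell>0$ with $ae^\ell<a_*$. Choose a constant $\delta_1$ small enough for
Lemma~\ref{lem:repair} and with
$3ae^{-\ell/(8\sqrt{\delta_1})}\le\delta_1^2/(2C_\ell)$.

For any $\epsilon>0$ there is a control with
$ae^\ell\langle b_u^2\rangle\le\beta<1$ and $\langle(Z_T)_-^2\rangle\le\epsilon$.
We may assume that it is constant on each interval of a finite grid, by the
averaging and delay used in Proposition~\ref{prop:dual}. By approximation in
$L^2$ and refinement of the grid, we may also assume that each drift is a
bounded continuous function of $z$, the uniform variable and the earlier
Brownian increments, and vanishes for large $|z|$.

Start with an independent random set of duration $t-T-\delta_*$, and declare
all other vertices eligible. Run one round for each grid interval. Vertex $j$
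plays the control with starting point $z_j-\ell$, using a private uniform label.
As its Brownian increment in a round of duration $\delta$ it uses
$\Delta z_j-\delta b_j$.

By Lemma~\ref{lem:tail}, the starting points have asymptotic intensity at most
$a\rho e^\ell e^{z-T/2}dz$ per vertex. By induction, using
Lemma~\ref{lem:round} and the central limit theorem, the reconstructed
increments converge to independent Gaussian increments as $c\to\infty$.
Occupation only removes vertices from the population. So in each round
$\sum b_j^2\le(\beta+o(1))\rho N$, and only $O(\rho N)$ vertices are active.
This justifies each application of Lemma~\ref{lem:round}.

After these rounds, w.h.p.,
\[
\frac1{\rho N}\sum_j(\ell-z_j)_+^2\le ae^\ell\epsilon+o(1),\qquad
\frac1{\rho N}\sum_j\min(1,e^{-2z_j})\le2a+o(1).
\]
Starting points far from zero contribute negligibly here, by
Lemma~\ref{lem:tail}(i) and \eqref{eq:mgf}, because their drift is zero. For
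small $\epsilon$ we obtain \eqref{eq:input}, and Lemma~\ref{lem:repair}
completes the set.

In each round the empirical law of the drifts converges to a deterministic
limit. So the numbers $y_0$ can be fixed in advance. Each round then has radius
two, and the number of rounds does not depend on $N$. \qed

\section{The minimum density}
\label{sec:opt}

We prove Theorem~\ref{thm:opt}. First let $a=(1+\epsilon)L$. By
Lemma~\ref{lem:tail}, a fixed set of size $\rho N$ is dominating with
probability $\exp(-(1+o(1))a\rho N)$. There are $\exp((1+o(1))L\rho N)$ such
sets, and supersets of dominating sets are dominating. This gives the lower
bound.

Now let $a=(1-\epsilon)L$. As $\epsilon$ is arbitrary, it suffices to find a
dominating set of size $(1+\gamma^{1.8})\rho N$. Choose $\ell>0$ with
$e^\ell(1-\epsilon)\le1-\epsilon/2$, and take $\delta_1=(\ln L)^{-3}$. Let
$A_0$ be a union of $m=(t-\delta_*)\nu$ disjoint blocks, each with
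$n_0=1/(\rho L^3)$ vertices. Let $A_1$ be a further set of $N/L^3$ vertices. A
transversal $\Gamma$ takes one vertex from each block. Put
\[
D=\min_\Gamma\sum_{j\notin A_0\cup A_1}(\ell-z_j(\Gamma))_+^2 .
\]

For a fixed transversal, the event $z_j<\ell$ has probability
$p\le(1+o(1))e^\ell a\rho$. Its indicator is a symmetric function of $m$
independent weights. For two transversals agreeing in $k$ blocks, the Hoeffding
decomposition bounds the covariance of the indicators by $(k/m)p(1-p)$.
Different $j$ are independent. So the number $\mathcal N$ of transversals with
zero sum satisfies
\[
\frac{\E\mathcal N^2}{(\E\mathcal N)^2}\le\E e^{\zeta k},\qquad
k\sim\mathrm{Bin}(m,1/n_0),\qquad
\zeta=\frac{Np}{m(1-p)}\le(1-\epsilon/3)L .
\]
Hence $\Pp(D=0)\ge\exp(-me^\zeta/n_0)\ge\exp(-\rho^{1+\epsilon/4}N)$.

We use the following inequality \cite[Corollary 3]{BLM}. Let $D$ be a function
of independent coordinates, and let $D^{(j)}$ be its value after coordinate $j$
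is resampled. If $\sum_j\E'(D^{(j)}-D)_+^2\le v$ almost surely, where $\E'$
averages over the resampling, then $\Pp(D<\E D-x)\le e^{-x^2/(4v)}$. Our
coordinates are the weights received by the vertices $j$. Keeping the old
minimizer shows that we can take $v=N\,\E(\ell-z_j)_+^4=O(L\rho N)$. Comparing
with the bound on $\Pp(D=0)$ gives $\E D\le\rho^{1+\epsilon/9}N$.

Let $\Gamma$ be a minimizer. It is independent of the pairs inside
$A_0\cup A_1$. So the vertices there contribute $O(L^{-2})\rho N$ in expectation
to $\sum_{j\notin\Gamma}(\ell-z_j)_+^2$. By \eqref{eq:crude},
$\E\sum_j\min(1,e^{-2z_j})=O(L)\rho N$. The left side of \eqref{eq:input}
therefore has expectation $o(\delta_1^2)$, and \eqref{eq:input} holds with
probability at least $1/2$. The vertices of $A_1$ are eligible, so
Lemma~\ref{lem:repair} gives the required set with probability bounded away from
zero.

Changing one pair changes the minimum size by at most one. By the Efron--Stein
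inequality its variance is $O(cN)$, so the bound holds w.h.p.\ up to $o(N)$.
\qed

\section{Limits of stable algorithms}
\label{sec:hard}

We prove Theorem~\ref{thm:alg}(b). Fix $a>a_*$, and take $F,\lambda,T$ from
Proposition~\ref{prop:dual}. Suppose that along a subsequence a stable algorithm
has the stated success property and returns at most $\rho N$ vertices with
probability bounded away from zero. By Markov's inequality we can fix its seed
while keeping these properties. The output size is concentrated, by
\eqref{eq:stable} and the Efron--Stein inequality. After adding a fixed set of
vertices, the output $S$ has size $\rho N+o(N)$.

We will order the vertices of $S$ by the time at which they become predictable,
and show that in this order the algorithm obeys the budget of the control
problem. All estimates are uniform over the algorithm. We pass to further
subsequences in $N$ as needed and suppress terms $o_N(1)$ in normalized
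expectations. The parameters are
\[
s=\lceil100\ln L\rceil,\qquad \eta=L^{-7},\qquad \Delta=L^{-1/4}.
\]

\subsection{Revealing the graph}

Reveal each pair, with its weights, at an independent uniform time in $[0,1]$.
Give each vertex an independent cutoff $\eta_i$, uniform on $[\eta,2\eta]$. Let
$\F_\tau$ be generated by the cutoffs and by everything revealed up to time
$\tau$. Put $p_i^\tau=\Pp(i\in S\mid\F_\tau)$. This is a martingale, and it
depends only on the set of revealed pairs and their weights. For fixed $N$, the
law of these data is continuous in $\tau$ in total variation.

The function $\E\sum_ip_i^\tau(1-p_i^\tau)$ is continuous and non-increasing,
and it vanishes at $\tau=1$. Let $\tau_0$ be the first time at which it is at
most $s\nu$. Given deterministic times $\tau_0\le\tau_1\le\cdots$, define the
\emph{pool}
\[
P_k=\{i:\ p_i^{\tau_l}\ge\eta_i\text{ for some }l\le k\}.
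\]
Let $S_k$ contain each $i$ with probability $p_i^{\tau_k}$, using fresh
independent coins. Put
\[
X_k=S_k\cap P_k,\qquad \sigma_k=\E|S_k\setminus P_k|/\nu .
\]
Then $\sigma_0\le2s$. By the martingale property, the \emph{entering set}
$S_{k+1}\cap(P_{k+1}\setminus P_k)$ has mean duration $\sigma_k-\sigma_{k+1}$.

As a function of $\tau_{k+1}$, the number $\sigma_{k+1}$ is continuous. It
equals $\sigma_k$ at $\tau_k$ and zero at time one. Choose $\tau_{k+1}$ so that
$\sigma_{k+1}$ is the next positive breakpoint of $\lambda$ below $\sigma_k$. If
there is none, take $\tau_{k+1}=1$ and stop. There are $K=O(s)$ steps, and
$X_K=S$.

For $0\le r\le s$ put
$Q_r=\{i\notin P_k:p_i^{\tau_k}\ge\eta_iL^{-10r}\}$, suppressing the index $k$.
Doob's inequality gives
\begin{equation}\label{eq:doob}
\E|P_k\cup Q_r|\le L^{7+10r}\rho N+o(N) .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Y$ be the intersection of $S_{k+1}$ with a Boolean combination of $P_k$,
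$P_{k+1}$ and the $Q_r$. Put $q_i=\Pp(i\in Y\mid\F_{\tau_k})$.
\begin{enumerate}
\item[(i)] The size of $Y$, and the sums of $p_i^{\tau_0}$ and of its square
over $P_0$, are within $o(N)$ of their means w.h.p.
\item[(ii)] If the coefficients $v_i\in[-1,1]$ are conditionally independent of
$Y$ given $\F_{\tau_k}$, then $\sum_iv_i(\one_{i\in Y}-q_i)=o(N)$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Resample the weights and the revealing time of a pair $e$. By Jensen's
inequality, the $\ell^1$ norm of the change in $p^\tau$ has second moment at
most $\E|\mathcal A(G)\triangle\mathcal A(G^e)|^2$. The Efron--Stein inequality
and \eqref{eq:stable} thus give variance $o(N^2)$ for any function of
$p^{\tau_0},\dots,p^{\tau_K}$ with a bounded $\ell^1$ Lipschitz constant.
Applied only to unrevealed pairs, the same argument bounds the conditional
variance given $\F_{\tau_k}$, uniformly over such functions.

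Our sums involve comparisons with the cutoffs. Replace each comparison by a
Lipschitz ramp of width $\epsilon$. The cutoffs have bounded density and are
independent of the $p_i^\tau$, so for fixed $c$ the mean error is
$O(\epsilon N)$. The cutoffs and sampling coins themselves cause fluctuations of
order $\sqrt N$. Let $N\to\infty$ and then $\epsilon\to0$.
\end{proof}

For a random set $A$, define the potential
\[
\Psi(\sigma,y,A)=\frac1{\rho N}\,\E\sum_{j\notin A}V^c_\sigma(z_j(A)+y).
\]
Since $S$ leaves $o(N)$ vertices unsatisfied, $\Psi(0,0,S)=0$. We will reach a
contradiction by bounding this from below.

\subsection{Three estimates on the potential}

The first estimate says that the algorithm has gained nothing by time $\tau_0$.

\begin{lemma}\label{lem:start}
For a shift $0\le y=o(1)$, we have $\Psi(\sigma_0,y,X_0)\ge aU_c(\sigma_0)-o(1)$.
\end{lemma}

\begin{proof}
If $\tau_0=0$, then $X_0$ is independent of $G$, and the potential equals
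$aU_c(\sigma_0)$ times a factor between $1-\rho$ and $1$.

Otherwise $\E\sum_ip_i^{\tau_0}(1-p_i^{\tau_0})=s\nu$. Round the numbers
$p_i^{\tau_0}\one_{i\in P_0}$ independently and without bias to adjacent
multiples of $\eta$, obtaining a vector $q$. A product sample from $q$ has the
same joint law with $G$ as $X_0$. By \eqref{eq:code} and \eqref{eq:doob},
$H(q)=O(L^8)\rho N$. Rounding lowers $\E\sum q_i(1-q_i)$ by at most
$\eta^2\E|P_0|\le\nu$. By Lemma~\ref{lem:conc}, w.h.p.
\[
\sum_iq_i=(t-\sigma_0)\nu+o(N),\qquad
\sigma':=\sigma_0+\frac1\nu\sum_iq_i(1-q_i)\in[s-2,4s].
\]

Fix a vector $q$ with these properties. Let $f_j$ be the average of
$\one_{j\notin X}V^c_{\sigma_0}(z_j(X)+y)$ over a product sample $X$ from $q$,
with $G$ held fixed. Then $\sum_j\E f_j\ge(1-\rho)aU_c(\sigma_0)\rho N-o(N)$.
Two independent samples have an intersection of duration $t-\sigma'$. Using
$V^c_{\sigma_0}\le\phi_{\sigma_0}$ and Lemma~\ref{lem:tail}(iii), we get
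\[
\E f_j^2\le\E\,\phi_{\sigma'}(t+\xi_{t-\sigma'})^2+o_N(1)=O(L^{-12})\rho .
\]
For $\beta>0$, \eqref{eq:finner} gives
\[
\E\exp\Big(\frac\beta2\sum_j(\E f_j-f_j)\Big)
\le\exp\Big(\frac{\beta^2}4\sum_j\E f_j^2\Big).
\]
Apply \eqref{eq:ent} to the random $q$, setting the statistic to zero for
atypical values. The expected loss in $\sum_jf_j$ is at most
$O(\beta L^{-12})\rho N+2H(q)/\beta$. Take $\beta=L^{10}$.
\end{proof}

The second estimate says that correlations among vertices of low conditional
entropy are of little use.

\begin{lemma}\label{lem:decouple}
Let $Y$ and $q$ be as in Lemma~\ref{lem:conc}. Given $\F_{\tau_k}$, let
$Y^\circ$ be a product sample from $q$, independent of $G$. For $0<\epsilon<1$,
\[
\Psi(\sigma,y,Y)\ge(1-\epsilon)\Psi(\sigma,y,Y^\circ)
-\frac{2}{\epsilon\rho N}\,\E\sum_iH_2(q_i).
\]
\end{lemma}

\begin{proof}
By independent thinning, we may assume that all $q_i$ are multiples of $1/n$.
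For fixed $c$, the resulting errors vanish as $n\to\infty$, since $V^c_\sigma$
is Lipschitz and degrees have bounded second moment.

Take $M$ conditionally independent copies $(G^\alpha,Y^\alpha)$ given
$\F_{\tau_k}$. Put $\omega=(q,Y^1,\dots,Y^M)$. The type of vertex $i$ consists
of $q_i$ and the $M$ bits $\one_{i\in Y^\alpha}$. Call $\omega$ balanced if the
empirical law of the types is within $o_N(1)$ of the law under which, given
$q_i$, the bits are independent Bernoulli$(q_i)$ variables. Applying
Lemma~\ref{lem:conc}(ii) to one copy at a time shows that $\omega$ is balanced
w.h.p.

Now hold a balanced $\omega$ fixed, and give the graphs their unconditional
joint law. Let $f_j^\alpha=\one_{j\notin Y^\alpha}V^c_\sigma(z_j(Y^\alpha)+y)$,
evaluated in $G^\alpha$. Let $\bar f_j$ be the expectation of the same quantity
for a product sample from $q$, given the revealed pairs. Put
\[
\Xi_j=\sum_{\alpha=1}^M\big[(1-e^{-\epsilon})\bar f_j-\epsilon f_j^\alpha\big].
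\]

Choose $j$ uniformly. As $N\to\infty$, the revealed edges at $j$ and the
unrevealed edges at $j$ in each of the $M$ graphs become independent Poisson
processes. The types of $j$ and of its neighbors become independent draws from
the empirical law. Condition on $q_j$ and on the weights and $q$-values of the
revealed neighbors. By balance, the $f_j^\alpha$ are then asymptotically
independent, with mean $\bar f_j$. For $f\in[0,1]$ we have
$\E e^{-\epsilon f}\le\exp(-(1-e^{-\epsilon})\E f)$. Therefore
$N^{-1}\sum_j\E e^{\Xi_j}\le1+o_N(1)$.

Each $\Xi_j$ depends only on the pairs containing $j$. By \eqref{eq:finner} and
the arithmetic--geometric mean inequality,
$\E\exp(\frac12\sum_j\Xi_j)\le e^{o(N)}$. Returning to the random $\omega$ and
using \eqref{eq:ent}, we get
\[
\E\sum_j\Xi_j\le2H(\omega)+o(N)\le2N\ln(n+1)+2M\,\E\sum_iH_2(q_i)+o(N).
\]
Divide by $\epsilon M\rho N$. Let $N$, $M$ and $n$ tend to infinity, in this
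order.
\end{proof}

The third estimate gives the sharp cost of adding vertices that are individually
unlikely.

\begin{lemma}\label{lem:enter}
Let $\lambda$ be constant on $(\sigma-\delta,\sigma)$, with $\delta\le1$. Let
$(G^\alpha,X^\alpha,B^\alpha)$, $1\le\alpha\le M$, be conditionally independent
copies of $(G,X,B)$ given a $\sigma$-field $\mathcal G$. Assume that
\begin{itemize}
\item the $M$-tuples of weights on different pairs are independent;
\item $X^\alpha\cap B^{\alpha'}=\emptyset$ for all $\alpha,\alpha'$;
\item $|B|=\delta\nu+o(N)$ w.h.p., and
$\Pp(i\in B\mid\mathcal G)\le1/(ML^4)$ for all $i$.
\end{itemize}
Then
\[
\Psi(\sigma-\delta,y-\Delta,X\cup B)\ge\Big(1-\frac3L\Big)\Psi(\sigma,y,X)
-\lambda\Big[\big(\tfrac12+o(1)\big)\delta+\frac{H(X^1,\dots,X^M)}{M\rho N}\Big]
-O(1/L).
\]
\end{lemma}

\begin{proof}
Let $J$ be the complement of $\bigcup_\alpha B^\alpha$. Let $D^\alpha$ be the
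part of $B^\alpha$ that lies in some other $B^{\alpha'}$. Call $\alpha$ good if
$|D^\alpha|\le L^{-3}\nu$. Let $\tilde h_j^\alpha$ be $h_j(B^\alpha)$ evaluated
in $G^\alpha$, but with the weights from $D^\alpha$ replaced by new independent
copies. Write $z_j^\alpha=z_j(X^\alp)$ for the field in $G^\alpha$, and put
\[
\Xi=\frac1\lambda\sum_{\alpha\text{ good}}\ \sum_{j\in J\setminus X^\alpha}
\Big[V^c_\sigma(z_j^\alpha+y)-V^c_{\sigma-\delta}(z_j^\alpha+\tilde h_j^\alpha+y)\Big].
\]

Hold all the sets fixed, with $|B^\alpha|=\delta\nu+o(N)$. The variables
$\tilde h_j^\alpha$, $j\in J$, use distinct pairs or new copies. Each pair used
has an endpoint in $\bigcup_\alpha B^\alpha$, whereas no pair used by a field
$z_j^\alpha$, $j\in J$, has one. So the $\tilde h_j^\alpha$ are independent of
each other and of these fields, and they converge in law to $\xi_\delta$. The
recursion \eqref{eq:hopf} for $V^c$ gives $\E e^\Xi\le e^{o(N)}$. By
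\eqref{eq:ent}, for the random sets,
\begin{equation}\label{eq:xi}
\E\,\Xi\le MH(B)+H(X^1,\dots,X^M)+o(N).
\end{equation}

Given $\mathcal G$ and copy $\alpha$, a vertex lies in another $B^{\alpha'}$
with probability at most $L^{-4}$. If $|B^\alpha|\le2\nu$, Markov's inequality
shows that $\alpha$ fails to be good with conditional probability at most $2/L$.
The positive terms of copy $\alpha$ in $\lambda\Xi$ therefore have expectation
at least $(1-3/L)\Psi(\sigma,y,X)\rho N-\E|B|$. Here $\E|B|=O(\rho N/L)$.

It remains to undo the replacement. For a fixed set $D$ of duration at most
$L^{-3}$, use \eqref{eq:mgf} with $x=\pm L^{1.4}$ to get
$\Pp(|h_j(D)|>\Delta/2)\le\rho^2$. By \eqref{eq:crude} and \eqref{eq:code2}, any
random set of this size has $|h_j(D)|>\Delta/2$ at only $O(L^{-2})\rho N$
vertices in expectation. The same holds for the replacement weights. For good
$\alpha$ and all other vertices,
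$z_j^\alpha+\tilde h_j^\alpha\ge z_j(X^\alpha\cup B^\alpha)-\Delta$. By
monotonicity, the terms subtracted for copy $\alpha$ have expectation at most
\[
\big[\Psi(\sigma-\delta,y-\Delta,X\cup B)+O(L^{-2})\big]\rho N .
\]
Insert both estimates in \eqref{eq:xi} and bound $H(B)$ by \eqref{eq:code2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}(b)}

Consider step $k$, and put $\delta=\sigma_k-\sigma_{k+1}$. Let $B$ be the
entering set and $X=S_{k+1}\cap P_k$. For some $r<s$, the set
$B\cap(Q_{r+1}\setminus Q_r)$ has mean duration at most $\delta/s$. Split $B$
into
\[
B'=B\cap Q_{r+1},\qquad B''=B\setminus Q_{r+1},
\]
with durations $\delta'$ and $\delta''$. Put $Y=X\cup B'$, so that
$X_{k+1}=Y\cup B''$.

Let $Y^\circ$ be the product sample of Lemma~\ref{lem:decouple}. Write it as
$X^\circ\cup B^\circ$, where $X^\circ=Y^\circ\cap P_k$ and
$B^\circ=Y^\circ\setminus P_k$. By the martingale property, $(G,X^\circ)$ has
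the law of $(G,X_k)$. We pass from $X^\circ$ to $X_{k+1}$ in three moves.

\emph{From $X^\circ$ to $Y^\circ$.} Apply Lemma~\ref{lem:enter} with $M=L^2$,
keeping $\F_{\tau_k}$, $G$ and $X^\circ$ fixed and resampling only $B^\circ$.
The inclusion probabilities are at most $2\eta\le L^{-6}$, and the duration of
$B^\circ$ concentrates at $\delta'$ by Lemma~\ref{lem:conc}. All copies of
$X^\circ$ coincide, and $H(X^\circ)=O(L)\rho N$. The additive loss is
$(\frac12+o(1))\lambda\delta'+O(1/L)$.

\emph{From $Y^\circ$ to $Y$.} The marginals $q_i$ vanish outside
$P_k\cup Q_{r+1}$, and $\E\sum_i\min(q_i,1-q_i)\le2s\nu$. Use
$H_2(q)\le\min(q,1-q)\ln(1/\pi)+2\pi$ with $\pi=L^{-19-10r}$, together with
\eqref{eq:doob}. This gives $\E\sum_iH_2(q_i)=O(s^3/L)\rho N$. With
$\epsilon=L^{-1/2}$, the additive loss in Lemma~\ref{lem:decouple} is
$O(s^3L^{-1/2})$.

\emph{From $Y$ to $Y\cup B''$.} Take $M=L^{12+10r}$ conditionally independent
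copies given $\F_{\tau_k}$. A vertex belongs to $B''$ with conditional
probability at most $2L^{-17-10r}\le1/(ML^4)$. Every $Y^\alpha$ lies inside
$P_k\cup Q_{r+1}$ and every copy of $B''$ lies outside it. So
Lemma~\ref{lem:enter} applies.

To bound $H(Y^1,\dots,Y^M)$, first specify $P_k\cup Q_r$ and its subset
$\{i:p_i^{\tau_k}\ge1/2\}$. By \eqref{eq:code} and \eqref{eq:doob}, this costs
$O(L^{8+10r})\rho N$, once for all copies. Within $P_k\cup Q_r$, each $Y^\alpha$
differs from that subset in at most $2s\nu$ vertices on average. By
\eqref{eq:code} with $\pi=L^{-9-10r}$, the difference costs $O(s^3/L)\rho N$.
The rest of $Y^\alpha$ has mean duration at most $\delta/s$ and is bounded by
\eqref{eq:code2}. Hence
\[
\frac{H(Y^1,\dots,Y^M)}{M\rho N}=O(\delta/s+s^3/L).
\]

Put $\psi_k=\Psi(\sigma_k,2(K-k)\Delta,X_k)$. The three moves give
\[
\psi_{k+1}\ge(1-2L^{-1/2})\,\psi_k
-\big(\tfrac12+o(1)\big)\int_{\sigma_{k+1}}^{\sigma_k}\lambda
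-O(s^3L^{-1/2}).
\]
Since $K=O(s)$, iteration yields
\[
\psi_K\ge(1-o(1))\,\psi_0-\frac12\int_0^\infty\lambda-o(1).
\]
The initial shift $2K\Delta$ tends to zero. By Lemma~\ref{lem:start}, the
monotonicity of $U_c$, and Eqs.~\eqref{eq:early} and \eqref{eq:cert},
\[
\psi_0\ge aU_c(2s)-o(1)\ge a\epsilon_1+\frac12\int_0^\infty\lambda-o(1).
\]
So $\psi_K\ge a\epsilon_1-o(1)>0$ for large $c$. This contradicts
$\psi_K=\Psi(0,0,S)=0$. \qed

\section{Application: belief-propagation-guided decimation}
\label{sec:bpd}

The BPD algorithm of \cite{XZ} alternates belief-propagation sweeps with the
occupation of a fraction of the vertices, chosen by their estimated marginals.
We consider it with synchronous sweeps, constant or independent initial
messages, and random tie-breaking. The inverse temperature, the number of sweeps
per round and the positive decimation fraction may depend arbitrarily on $c$ and
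$\theta$, but not on $N$.

\begin{corollary}
Assume \eqref{eq:regime} and fix $a>a_*$. For large $c$, every such version of
BPD w.h.p.\ returns more than $\rho(a)N$ vertices. In particular it misses the
minimum by a number of vertices linear in $N$.
\end{corollary}

\begin{proof}
Only the ranking of the marginals is non-local. Give each vertex a continuous
tie-breaking label. In each round, replace the ranking by a lexicographic
comparison of the pair (marginal, label) with a deterministic cutoff, chosen to
select the prescribed number of vertices on average. This is a local rule, and
the number selected has variance $O(N)$ for fixed parameters. A set of $o(N)$
vertices has $o(N)$ vertices within any fixed distance. So by induction the two
versions differ on $o(N)$ vertices after each fixed round.

The number of rounds needed to exceed $\rho(a)N$ vertices is bounded. Suppose
BPD stopped before then with non-vanishing probability. Along a subsequence, for
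some fixed round, the local version would then have at most $\rho(a)N+o(N)$
occupied vertices and $o(N)$ unsatisfied ones with non-vanishing probability.
Both counts are concentrated, so this would hold w.h.p. That contradicts
Theorem~\ref{thm:alg}(b) for a parameter between $a_*$ and $a$. The last claim
follows from Theorem~\ref{thm:opt}.
\end{proof}

\section{Outlook}
\label{sec:out}

For random graphs in the regime \eqref{eq:regime}, we have located both the
minimum density of a generalized dominating set and the threshold for stable
algorithms. At the precision of \eqref{eq:rhoa}, the weights enter only through
$m_1$ and $m_2$, and the correlation between $w_{i,j}$ and $w_{j,i}$ plays no
role. The algorithm that reaches the threshold looks ahead. A vertex asks for
weight according to its projected final shortfall, long before the threshold
$\theta$ is within reach.

Several questions remain. We have no closed form for $a_*$, and we do not know
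whether BPD itself attains it. The results are asymptotic and say nothing
quantitative about the example $c=10$ of \cite{XZ}. When $\theta$ is of order
$\ln c$, we expect a control problem for a jump process, with a constant that
depends on the weights. Theorem~\ref{thm:alg}(b) does not exclude efficient
unstable algorithms. Finally, sentence-similarity graphs are far from
Erd\H{o}s--R\'enyi graphs, so whether the look-ahead rule improves actual
summaries is a matter for experiment.

\end{document}
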